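# Beta–Bernstein Smoothing with the Best Constant among Linear Smoothers Preserving Convexity of All Orders

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For equispaced regression on [0, 1] with constant error variance, the beta–Bernstein smoother of Brown & Chen (1999) has mean integrated squared error of order $n^{-4/5}$. It also preserves shape: it reproduces constants, and its mean is non-negative, increasing, or convex of any given order whenever the curve is. For each non-linear curve with a continuous second derivative, this paper finds the smallest coefficient of $n^{-4/5}$ available to linear smoothers with these properties. The coefficient is expressed through a distance to a convex cone, and is approached by a new family of beta–Bernstein smoothers. It is strictly smaller than the coefficient of Brown & Chen, never exceeds that of Chen's later boundary-modified smoother, and can be smaller than both by an arbitrarily large factor. If the errors have bounded fourth moments, a data-driven estimator does at least as well. The lower bound rests on an inequality for the eigenvalues of shape-preserving operators.

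Key words: Bernstein polynomials, beta kernels, efficiency, higher-order convexity, mean integrated squared error, non-parametric regression, positive linear operators

## 1. Introduction

This paper determines how accurately a smooth curve on a compact interval can be estimated, from equispaced observations with constant variance, by a linear smoother which respects its shape.

Brown & Chen (1999) combined beta kernels with Bernstein polynomials to obtain a smoother with non-negative weights and no boundary bias. Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\sigma^2$ for the error variance, and put

$$\varphi(x)=x(1-x),\qquad Am=\tfrac12\varphi m'',\qquad C_\sigma=5\left(\tfrac18\sqrt\pi\,\sigma^2\right)^{4/5}.$$

For a curve $m\in C^2[0,1]$, their main theorem gives an optimal mean integrated squared error (MISE) with leading term

$$C_\sigma\|Am+(1-2x)m'\|^{2/5}n^{-4/5}.\tag{1}$$

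Chen (2000) removed the first derivative by altering the kernels near the end points, which gives

$$C_\sigma\|Am\|^{2/5}n^{-4/5}.\tag{2}$$

The local linear beta smoother of Chen (2002) has the same leading term. Later work includes minimax rates for the related density estimators (Bertin & Klutchnikoff, 2011; Bertin *et al.*, 2023) and regression on the simplex (Daayeb *et al.*, 2025). Shifts of asymmetric kernels, which change the first-derivative term in the bias, have been studied in density estimation by Igarashi & Kakizawa (2014) and Hoffmann & Jones (2015). These papers analyse particular estimators and do not identify a best possible constant.

The Brown–Chen smoother shares with Bernstein polynomials the property of preserving convexity of every order. We show that, for each non-linear $m\in C^2[0,1]$, the least MISE among all linear smoothers which have this property and reproduce constants is asymptotically

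$$C_\sigma D(m)^{2/5}n^{-4/5},$$

with $D(m)$ defined in (7) below. This is always smaller than (1) and never larger than (2), and its ratio to (2) can be arbitrarily small. The smoothers which approach the bound need no separate boundary region.

The lower bound reflects the compactness of the support. On the whole line, convolution with any probability density preserves convexity of all orders, so the Epanechnikov kernel is available. Beta kernels are asymptotically normal, and one might expect a better kernel shape to reduce their variance. On an interval, shape preservation rules this out.

Operators preserving all orders of convexity were studied by Berens & DeVore (1980), in connection with an extremal property of Bernstein polynomials of given degree; see also Aldaz & Render (2010). That problem involves no noise. Shape preservation by beta-type and other classical operators is treated probabilistically by Adell *et al.* (1993), and through total positivity by Attalienti & Raşa (2007). Our proof also uses the standard separation of a Markov generator into diffusion and jump parts, developed for polynomial-preserving generators by Cuchiero *et al.* (2018). The main new steps are lemma 4, which bounds the eigenvalues of a smoother by its behaviour at one end point, and lemma 6, which relates that behaviour to the bias in the interior.

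The estimators are defined in section 2 and the theorems are stated in section 3. Section 4 works out two examples, and section 5 gives the proofs.

## 2. Shape-preserving beta kernel estimators

The observations are

$$y_j=m(j/n)+\epsilon_j,\qquad j=0,\ldots,n,\tag{3}$$

where the errors are independent with mean zero and variance $\sigma^2>0$. This model is assumed throughout.

Call a continuous function *$k$-convex* if all its forward differences of order $k$ on $[0,1]$ are non-negative. For $k=0,1,2$ this means non-negative, non-decreasing and convex. For $f\in C^k[0,1]$ it means $f^{(k)}\ge0$.

Let $\mathcal S$ be the set of linear operators $L$ on $C[0,1]$ such that $L1=1$ and, for every $k\ge0$, $Lf$ is $k$-convex whenever $f$ is. The set $\mathcal S$ is convex and closed under composition, and its members are contractions in the supremum norm. It contains the Bernstein operator

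$$B_nf(x)=\sum_{j=0}^nf(j/n)p_{nj}(x),\qquad p_{nj}(x)=\binom njx^j(1-x)^{n-j}.$$

Let $\mathcal S_n$ consist of the members of $\mathcal S$ of the form $Sf=\sum_jf(j/n)w_j$. Each defines an estimator $Sy=\sum_jy_jw_j$ with mean $Sm$. We call these the *shape-preserving smoothers*. Their weights are non-random, but need not be local or come from a kernel.

The Brown–Chen smoother with parameter $\lambda$ is

$$Vf(x)=E\{B_nf(X_x)\},\qquad X_x\sim\mathrm{Beta}\{\lambda x+1,\lambda(1-x)+1\}.$$

We modify it in two steps. Let $Z_r(x)\sim\mathrm{Beta}\{rx,r(1-x)\}$, with $Z_r(0)=0$ and $Z_r(1)=1$. Take $r=\lambda/9$ and $\nu=(nr)^{1/2}$, and define

$$Uf(x)=E\{B_nf(Y_x)\},\qquad Y_x=\tfrac13\{Z_r(x)+Z_\nu(x)+x\},\tag{4}$$

where the two beta variables are independent. Since $EY_x=x$, the smoother $U$ reproduces straight lines. The variable $Z_r(x)$ does almost all the smoothing. Near an end point its distribution collapses onto that point, and the other two terms then keep the variance under control.

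Next, for $L\in\mathcal S$ and $0\le c\le\lambda$, put

$$T=(1-c/\lambda)U+(c/\lambda)LV.\tag{5}$$

For fixed $c$, the second term changes the leading bias at negligible cost in variance. The proposed estimator is $Ty$.

## 3. Main results

For $S\in\mathcal S_n$,

$$\mathrm{MISE}(S,m)=E\|Sy-m\|^2=\|Sm-m\|^2+\mathrm{IV}(S),\qquad \mathrm{IV}(S)=\sigma^2\sum_{j=0}^n\|w_j\|^2.$$

The main result is theorem 4. Theorems 1 and 2 give the bias and variance of $T$, and theorem 3 gives the lower bound in its simplest form. The letter $K$ stands for a finite constant which may change from line to line.

**Theorem 1**

*The smoothers $U$, $V$ and $T$ belong to $\mathcal S_n$. Let $m\in C^2[0,1]$, and fix $c\ge0$ and $L\in\mathcal S$. If $\lambda\to\infty$ and $\lambda=o(n)$, then uniformly on $[0,1]$,*

$$Tm-m=\lambda^{-1}\{Am+c(Lm-m)\}+o(\lambda^{-1}).$$

**Theorem 2**

*There is an absolute constant $K$ such that, for $18\le\lambda\le n$,*

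$$\mathrm{IV}(U)\le\frac{\sigma^2}n\left\{\frac{\sqrt{\pi\lambda}}2+K\left(\frac n\lambda\right)^{1/4}\right\},\qquad \mathrm{IV}(T)^{1/2}\le\mathrm{IV}(U)^{1/2}+\sigma c\left(\frac2{n\lambda}\right)^{1/2}.$$

Thus $\mathrm{IV}(T)\le\{1+o(1)\}\sigma^2\sqrt{\pi\lambda}/(2n)$ when $c$ is fixed and $\lambda$ is of order $n^{2/5}$. The next theorem shows that the factor $\sqrt\pi/2$ cannot be lowered.

**Theorem 3**

*(i) Let $n\ge1$, and let $S\in\mathcal S_n$ reproduce straight lines. Then $\sum_j(j/n-x)^2w_j(x)=b\varphi(x)$ for a constant $b>0$, and*

$$\mathrm{IV}(S)\ge\frac{\sigma^2}n\int_0^\infty e^{-b\xi^2-2\xi/n}\,d\xi\ge\sigma^2\left(\frac{\sqrt\pi}{2n\sqrt b}-\frac1{n^2b}\right).\tag{6}$$

*(ii) For $R>0$, let $\mathcal M_R=\{m\in C^2[0,1]:\|m''\|_\infty\le R\}$. Then*

$$\lim_{n\to\infty}n^{4/5}\inf_{S\in\mathcal S_n}\sup_{m\in\mathcal M_R}\mathrm{MISE}(S,m)=C_\sigma(R^2/120)^{1/5},$$

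*and $U$ attains this limit for a suitable $\lambda$ of order $n^{2/5}$.*

At an individual curve, it can pay to give up the reproduction of straight lines. Define

$$D(m)=\inf\{\|Am+c(Lm-m)\|:c\ge0,\ L\in\mathcal S\}.\tag{7}$$

This is the distance from $-Am$ to a convex cone, and it involves neither $n$ nor $\sigma$.

**Theorem 4**

*Let $m\in C^2[0,1]$ not be a straight line. Then*

$$\lim_{n\to\infty}n^{4/5}\inf_{S\in\mathcal S_n}\mathrm{MISE}(S,m)=C_\sigma D(m)^{2/5}.\tag{8}$$

*The limit is unchanged if the infimum is restricted to the smoothers (5). Moreover,*

$$0<D(m)^2\le\|Am\|^2=\|Am+(1-2x)m'\|^2-\int_0^1\{\tfrac12-\varphi(x)\}m'(x)^2\,dx.\tag{9}$$

Since $\varphi\le1/4$, the constant in (8) is strictly less than that in (1) for every such curve. The lower bound in (8) holds even when the weights are chosen with knowledge of $m$.

For given $c$ and $L$, theorems 1 and 2 lead to the choice

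$$\lambda^*=\left(\tfrac18\sqrt\pi\,\sigma^2\right)^{-2/5}\|Am+c(Lm-m)\|^{4/5}n^{2/5}.$$

This depends on $m$ and $\sigma$, and good values of $c$ and $L$ depend on $m$. All three can be selected by a penalized criterion of the type of Mallows (1973), using the variance estimate of Rice (1984).

Fix a list $(\gamma_i,c_i,L_i)$, $i\ge1$, with $1/i\le\gamma_i\le i$, $0\le c_i\le i$ and $L_i\in\mathcal S$. For large $n$ and $i\le\log n$, let $T_i$ be the smoother (5) with parameters $\lambda=n^{2/5}/\gamma_i$, $c_i$ and $L_i$, and let $w_{ij}$ be its weights. Let $\bar y$ be the step function equal to $y_j$ on $I_j=[j/(n+1),(j+1)/(n+1))$. Put

$$PF(i)=\|T_iy-\bar y\|^2+2\hat\sigma^2\tau_i,\qquad \tau_i=\sum_{j=0}^n\int_{I_j}w_{ij},\qquad \hat\sigma^2=\frac1{2n}\sum_{j=1}^n(y_j-y_{j-1})^2.$$

Let $\tilde m$ be the estimate $T_iy$ at the first minimizer of $PF(i)$ over $i\le\log n$.

**Theorem 5**

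*Let $m\in C^2[0,1]$, and let the errors have uniformly bounded fourth moments. Then*

$$\limsup_{n\to\infty}n^{4/5}E\|\tilde m-m\|^2\le\inf_i\left\{\gamma_i^2\|Am+c_i(L_im-m)\|^2+\frac{\sigma^2\sqrt\pi}{2\sqrt{\gamma_i}}\right\}.$$

*There is a single list for which the right side equals $C_\sigma D(m)^{2/5}$ for all such $m$ and all $\sigma$.*

The last list comes from a separability argument; explicit operators for shorter lists are given in section 4. The lower bounds in theorems 3 and 4 concern $\mathcal S_n$ only. They do not apply to non-linear estimators, or to higher-order methods with negative weights.

## 4. Examples

For $a,h\in[0,1]$, the operator $Lf(x)=f\{(1-h)x+ha\}$ belongs to $\mathcal S$. Taking $c$ proportional to $1/h$ and letting $h\to0$ gives

$$D(m)\le\|Am+\{\alpha(1-x)-\beta x\}m'\|\qquad\text{for all }\alpha,\beta\ge0.\tag{10}$$

The norms in (1) and (2) correspond to $\alpha=\beta=1$ and $\alpha=\beta=0$.

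Consider first $m(x)=u^2$, where $u=x-1/2$. This is the curve in the simulations of Brown & Chen. Members of $\mathcal S$ map quadratics to quadratics (see section 5), and $0\le Lm\le1/4$. Hence $g=c(Lm-m)$ is a quadratic with $g(1/2)\ge0$. Its even part in $u$ is $g_0-g_2u^2$, with $g_0\ge0$. Since $Am=1/4-u^2$,

$$\|Am+g\|^2\ge(\tfrac14+g_0)^2\min_v\int_{-1/2}^{1/2}(1-vu^2)^2\,du=\tfrac49(\tfrac14+g_0)^2\ge\tfrac1{36}.$$

Equality holds for $Lf=f(1/2)$ and $c=2/3$. So $D(m)=1/6$, and an asymptotically optimal smoother shrinks $Uy$ slightly towards the Brown–Chen estimate at the midpoint.

Table 1 compares the constants. Its last entry comes from the standard leading term $\tfrac54(\sigma^2\sigma_W\int W^2)^{4/5}\|m''\|^{2/5}n^{-4/5}$ for a boundary-corrected kernel $W$ with standard deviation $\sigma_W$.

Table 1. *Limits of $n^{4/5}\sigma^{-8/5}\mathrm{MISE}$ under optimal tuning, for $m(x)=(x-1/2)^2$*

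| Smoother | Limit |
|---|---|
| Brown & Chen (1999) | 1.046 |
| Chen (2000) | 0.758 |
| Best shape-preserving smoother | 0.731 |
| Quartic boundary kernel (not shape-preserving) | 0.579 |

The Brown–Chen error is reduced by 30%. By theorem 4, no shape-preserving smoother can close the remaining gap to the boundary kernel. These are limiting values. The relative remainder in theorem 2 decreases slowly, so no claim is made about small samples.

Now take $m(x)=2(x+a)^{1/2}$, with $a>0$. Then

$$Am+\tfrac14(1-x)m'=\tfrac14a(1-x)(x+a)^{-3/2},$$

so (10) gives $D(m)^2\le1/32$. On the other hand, $\|Am\|^2\sim\frac1{16}\log(1/a)$ as $a\to0$. The constant in (8) is therefore smaller than those in (1) and (2) by an unbounded factor.

## 5. Proofs

Let $\Pi_k$ denote the polynomials of degree at most $k$. A continuous $f$ lies in $\Pi_k$ exactly when $f$ and $-f$ are both $(k+1)$-convex. Hence every $L\in\mathcal S$ maps $\Pi_k$ into itself.

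Conversely, suppose that a linear map of the polynomials into themselves fixes $1$ and preserves $k$-convexity for all $k$. It is a contraction, so it extends to $C[0,1]$. The extension lies in $\mathcal S$, because a $k$-convex function is the uniform limit of its Bernstein polynomials, which are $k$-convex.

In expressions such as $L[t^2](x)$, the operator acts on the variable $t$. We shall also use the identity

$$\inf_{\gamma>0}\left(\gamma^2d^2+\frac{\sigma^2\sqrt\pi}{2\sqrt\gamma}\right)=C_\sigma d^{2/5},\qquad d\ge0.\tag{11}$$

**Lemma 1**

*If $f$ is a $k$-convex polynomial, then so are $x\mapsto Ef(X_x)$ and $x\mapsto Ef(Y_x)$.*

*Proof.* Both functions are polynomials, by the formula for beta moments. We use Sethuraman's (1994) representation of the Dirichlet process. For each $r>0$, it gives random $P_i\ge0$ with sum one, independent of i.i.d. uniform variables $W_i$, such that $\sum_iP_i1\{W_i\le x\}$ is distributed as $Z_r(x)$ for every $x$. Also, $X_x$ is distributed as $Q_0+Q_1Z_\lambda(x)$, where $(Q_0,Q_1,Q_2)$ is an independent Dirichlet$(1,\lambda,1)$ vector.

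So both $X_x$ and $Y_x$ can be represented as

$$a_0+a_*x+\sum_{i\ge1}a_i1\{W_i\le x\}.$$

Here the coefficients are non-negative with total at most one, do not depend on $x$, and are independent of the $W_i$. Condition on the coefficients, and consider

$$Ef\Big(a_0+a_*x_*+\sum_{i=1}^Na_i1\{W_i\le x_i\}\Big).$$

This is affine in each of $x_1,\ldots,x_N$. Differentiation in $x_i$ deletes the $i$th term and replaces $f$ by $f(\cdot+a_i)-f$. Differentiation in $x_*$ replaces $f$ by $a_*f'$. Thus all partial derivatives of total order $k$ are non-negative, and the restriction to $x_*=x_1=\cdots=x_N$ is $k$-convex. Let $N\to\infty$ and average over the coefficients. □

*Proof of theorem 1.* Lemma 1, applied to $B_nf$, shows that $U,V\in\mathcal S_n$. Hence $T\in\mathcal S_n$.

Given $Y_x$, let $J\sim\mathrm{Bi}(n,Y_x)$, and put $\eta=J/n-x$. Then $Um(x)=Em(x+\eta)$, $E\eta=0$ and $E\eta^2=b\varphi(x)$, where

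$$b=b_0+\frac{1-b_0}n,\qquad b_0=\frac1{9(r+1)}+\frac1{9(\nu+1)}.\tag{12}$$

Since $\nu/r\to\infty$, we have $b\sim1/\lambda$. The formula

$$E\{Z_r(x)-x\}^4=\frac{3\varphi(x)\{(r-6)\varphi(x)+2\}}{(r+1)(r+2)(r+3)}$$

and the binomial bound $E(J/n-Y_x)^4\le Kn^{-2}$ give $E\eta^4=O(\lambda^{-2})$ uniformly in $x$.

By uniform continuity of $m''$, for each $\delta>0$ the remainder in the second-order Taylor expansion of $m(x+\eta)$ is bounded by $\delta\eta^2+K_\delta\eta^4$. Therefore $Um-m=\lambda^{-1}Am+o(\lambda^{-1})$ uniformly.

Finally, $B_nm\to m$ and $E(X_x-x)^2\to0$ uniformly. So $Vm\to m$ and $LVm\to Lm$ uniformly, and the expansion follows from (5). □

**Lemma 2**

*For $\alpha,\beta>1$, the Beta$(\alpha,\beta)$ density $K_{\alpha,\beta}$ satisfies*

$$\|K_{\alpha,\beta}\|^2\le\frac{(\alpha+\beta)^{3/2}}{2\{\pi(\alpha-1)(\beta-1)\}^{1/2}}.$$

*Proof.* With $s=\alpha+\beta$, the duplication formula gives

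$$\|K_{\alpha,\beta}\|^2=\frac{B(2\alpha-1,2\beta-1)}{B(\alpha,\beta)^2}=\frac{s-1}{2\sqrt\pi}\,\frac{\Gamma(s)}{\Gamma(s-\frac12)}\,\frac{\Gamma(\alpha-\frac12)}{\Gamma(\alpha)}\,\frac{\Gamma(\beta-\frac12)}{\Gamma(\beta)}.$$

By log-convexity of the gamma function, $(z-1)^{1/2}\le\Gamma(z)/\Gamma(z-\frac12)\le z^{1/2}$ for $z>1$. The bound follows. □

*Proof of theorem 2.* Here $r\ge2$ and $\nu\ge3r$. The weights of $U$ are $w_j(x)=Ep_{nj}(Y_x)$. For $0<x<1$, let $f_x$ be the density of $Y_x$. Since $\int p_{nj}=1/(n+1)$ and $\sum_jp_{nj}=1$, the Cauchy–Schwarz inequality gives

$$\sum_jw_j(x)^2\le\frac{\|f_x\|^2}{n+1}\le\frac3n\min\left\{\|K_{rx,r(1-x)}\|^2,\ \|K_{\nu x,\nu(1-x)}\|^2\right\}.$$

The second inequality holds because convolution with a probability distribution does not increase the $L^2$ norm.

By lemma 2, the integral of $\sum_jw_j^2$ over $1/r<x<1-1/r$ is at most

$$\frac{3r^{3/2}}{2n\sqrt\pi}\int_{1/r}^{1-1/r}\frac{dx}{\{(rx-1)(r-1-rx)\}^{1/2}}\le\frac{3\sqrt{\pi r}}{2n}=\frac{\sqrt{\pi\lambda}}{2n}.$$

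For $2/\nu\le x\le1/r$, lemma 2 gives $\sum_jw_j(x)^2\le Kn^{-1}(\nu/x)^{1/2}$. This range contributes at most $Kn^{-1}(\nu/r)^{1/2}$.

For $0<x<2/\nu$ we have $x/3\le Y_x\le5/6$. The standard bound $p_{nj}(t)\le K\{n\varphi(t)\}^{-1/2}$ then gives $\sum_jw_j(x)^2\le\max_jw_j(x)\le K(nx)^{-1/2}$. This range contributes at most $K(n\nu)^{-1/2}$.

Both boundary contributions are at most $Kn^{-1}(n/\lambda)^{1/4}$, and the right end point is symmetric. This proves the first inequality.

The density of $X_x$ is proportional to the $\lambda$th power of the concave function $t^x(1-t)^{1-x}$. Comparison with the tent function having the same peak shows that this density is at most $\lambda+1$. The weights of $V$, and hence those of $LV$, are therefore at most $(\lambda+1)/(n+1)$. They are non-negative and sum to one, so $\mathrm{IV}(LV)\le2\sigma^2\lambda/n$. The triangle inequality in (5) completes the proof. □

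We turn to the lower bounds. If a linear map $G$ takes each $\Pi_j$ into itself, define maps $G_k$ on polynomials by

$$G_k(f^{(k)})=(Gf)^{(k)}.$$

Then $(G_kf)'=G_{k+1}f'$. The coefficient of $x^j$ in $G_k[t^j](x)$ is the constant $G_{k+j}1$, and in particular

$$G_k1-G_{k+1}1=G_k[t](0)+G_k[1-t](1).\tag{13}$$

For $S\in\mathcal S_n$, each $S_k$ is a positive operator. It extends to $C[0,1]$, and $(S_kf)'=S_{k+1}f'$ for $f\in C^1[0,1]$ by polynomial approximation. The numbers $\ell_k=S_k1$ are the eigenvalues of $S$ on polynomials. By (13), $1=\ell_0\ge\ell_1\ge\cdots\ge0$.

Replacing $f$ by its interpolating polynomial at the design points shows that $Sf\in\Pi_n$. Thus $S_k=0$ for $k>n$. Define the Poisson average of the eigenvalues,

$$\Lambda(\xi)=e^{-\xi}\sum_{k\ge0}\ell_k\frac{\xi^k}{k!}.$$

**Lemma 3**

*For every $S\in\mathcal S_n$,*

$$\mathrm{IV}(S)\ge\frac{\sigma^2}n\int_0^\infty e^{-2\xi/n}\Lambda(\xi)^2\,d\xi.$$

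*Proof.* The least squared norm of a monic polynomial of degree $k$ is $h_k=(k!)^4/\{(2k)!(2k+1)!\}$, attained by the monic Legendre polynomial on $[0,1]$. Let $q_0,\ldots,q_n$ be the monic polynomials orthogonal on the design points. These discrete Chebyshev polynomials satisfy (Szegő, 1975, section 2.8)

$$\sum_{j=0}^nq_k(j/n)^2=h_kn^{-2k}\prod_{i=-k}^k(n+1+i)\le(n+1)h_k\rho^{-2k},\qquad\rho=\frac n{n+1}.$$

The polynomial $Sq_k\in\Pi_k$ has coefficient $\ell_k$ at $x^k$, so $\|Sq_k\|^2\ge\ell_k^2h_k$. Parseval's identity in $\mathbb R^{n+1}$ now gives

$$\sum_j\|w_j\|^2=\sum_{k=0}^n\frac{\|Sq_k\|^2}{\sum_jq_k(j/n)^2}\ge\frac1{n+1}\sum_k(\rho^k\ell_k)^2.$$

Each Poisson probability $e^{-z}z^k/k!$ integrates to one over $z>0$. By Jensen's inequality,

$$\sum_k(\rho^k\ell_k)^2\ge\int_0^\infty\Big(\sum_ke^{-z}\frac{z^k}{k!}\rho^k\ell_k\Big)^2dz=\int_0^\infty e^{-2(1-\rho)z}\Lambda(\rho z)^2\,dz.$$

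Substitute $\xi=\rho z$. □

**Lemma 4**

*Let $S\in\mathcal S_n$ and $\xi>0$, and put $\psi_k=S_k[e^{-\xi t}](0)$. If $p\ge1$ is an integer with $\ell_p>0$, then*

$$\log\Lambda(\xi)\ge\frac1p\sum_{k=0}^{p-1}\log\psi_k+\frac\xi p\log\psi_p.$$

*The same holds with $\psi_k=S_k[e^{-\xi(1-t)}](1)$.*

*Proof.* We have $0<\psi_k\le1$ for $k\le p$. Fix $k<p$ and let $F(x,z)=S_k[e^{-zt}](x)$. This is a polynomial in $x$, with $\partial_x^jF=(-z)^jS_{k+j}[e^{-zt}](x)$. Define

$$M(z)=\sum_{j\ge0}\frac{\xi^j}{j!}S_{k+j}[e^{-zt}](1).$$

This finite sum is the Laplace transform of a non-zero positive measure on $[0,1]$. Hence $\log M$ is convex on the real line. Since the $\ell_j$ are non-increasing, $M(0)\le e^\xi\Lambda(\xi)$.

Taylor's formula about $x=1$ shows that $M(z)=F(1-\xi/z,z)$ for $z\ge\xi$. Therefore $M(\xi)=\psi_k$, and

$$M'(\xi)=\xi^{-1}\partial_xF(0,\xi)+\partial_zF(0,\xi)=-\psi_{k+1}-S_k[te^{-\xi t}](0)\le-\psi_{k+1}.$$

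The tangent inequality $\log M(0)\ge\log M(\xi)-\xi M'(\xi)/M(\xi)$ now yields

$$\log\Lambda(\xi)\ge\log\psi_k+\xi\left(\frac{\psi_{k+1}}{\psi_k}-1\right)\ge\log\psi_k+\xi\log\frac{\psi_{k+1}}{\psi_k}.$$

Average over $k=0,\ldots,p-1$ and use $\psi_0\le1$.

For the last assertion, apply the result to the reflected smoother $f\mapsto S[f(1-t)](1-x)$. It lies in $\mathcal S_n$ and has the same eigenvalues. □

*Proof of theorem 3.* (i) The weights at $x$ form a probability distribution on $[0,1]$ with mean $x$, so they are point masses at $x=0$ and $x=1$. The quadratic $S[t^2](x)-x^2$ therefore vanishes at both ends and equals $b\varphi(x)$. It is positive when $x$ is not a design point, so $b>0$.

Now $\psi_0=1$, $\ell_1=1$ and $S_1[t](0)=b/2$. Jensen's inequality gives $\log\psi_1\ge-b\xi/2$, and lemma 4 with $p=1$ gives

$$\Lambda(\xi)\ge e^{-b\xi^2/2}.$$

Lemma 3 and the inequality $e^{-2\xi/n}\ge1-2\xi/n$ prove (6).

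(ii) The class $\mathcal M_R$ contains all straight lines, so a smoother with finite maximal risk reproduces them. Taylor's formula then gives $|Sm-m|\le Rb\varphi/2$, with equality for $m=Rx^2/2$. The maximal risk is thus $R^2b^2/120+\mathrm{IV}(S)$. With $\gamma_n=n^{2/5}b$, inequality (6) shows that $n^{4/5}$ times this risk is at least

$$\frac{R^2\gamma_n^2}{120}+\sigma^2\int_0^\infty\exp(-\gamma_nv^2-2vn^{-4/5})\,dv.$$

Pass to subsequences on which $\gamma_n$ converges in $[0,\infty]$. Fatou's lemma and (11) give the lower bound. By (12) and theorem 2, it is attained by $U$ with $\lambda=n^{2/5}/\gamma$, where $\gamma$ is the minimizer in (11) for $d^2=R^2/120$. □

Theorem 4 requires a description of the possible limits of $n^{2/5}(S-I)$, where $I$ is the identity. Call a linear map $G$ on polynomials a *generator* if it takes each $\Pi_j$ into itself, $G1=0$, and for every $k\ge0$, $x\in[0,1]$ and polynomial $f$,

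$$f\ge0\text{ on }[0,1]\text{ and }f(x)=0\quad\Longrightarrow\quad G_kf(x)\ge0.\tag{14}$$

The generators form a convex cone, closed under pointwise limits. The cone contains $L-I$ for every $L\in\mathcal S$. It also contains $A$, because

$$A_kf=\tfrac12\varphi f''+\tfrac k2(1-2x)f'-\tbinom k2f.\tag{15}$$

For a generator $G$, put $\theta_k=-G_k1$ and $g_{k,j}(x)=G_k[(t-x)^j](x)$. By (13) and (14), $0=\theta_0\le\theta_1\le\cdots$. Comparison of leading coefficients gives

$$g_{k,2}(x)=(1-x)g_{k,2}(0)+xg_{k,2}(1)+(\theta_{k+2}-2\theta_{k+1}+\theta_k)\varphi(x).\tag{16}$$

**Lemma 5**

*(i) Every generator satisfies $\|Gf\|_\infty\le\theta_2(\|f'\|_\infty+\|f''\|_\infty)$, and so extends to $C^2[0,1]$. A sequence of generators with bounded $\theta_2$ has a subsequence which converges to a generator, uniformly on $[0,1]$ at each $f\in C^2[0,1]$.*

*(ii) If $G$ is a generator and $h>0$, then $H=(I-hG)^{-1}$ extends to a member of $\mathcal S$. For $m\in C^2[0,1]$, $(Hm-m)/h\to Gm$ uniformly as $h\to0$.*

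*(iii) If $m\in C^2[0,1]$ is not a straight line, there is $\kappa>0$ such that $\|Gm\|\ge\kappa\theta_2$ for every generator $G$.*

*Proof.* (i) The function $g_{0,1}$ is linear, with $g_{0,1}(0)\ge0\ge g_{0,1}(1)$ and slope $-\theta_1$. Hence $|g_{0,1}|\le\theta_1$.

Applying (14) to $t(1-t)$ gives $g_{0,2}(0)\le\theta_1$ and $g_{0,2}(1)\le\theta_1$. By (16), $g_{0,2}\le\theta_1+\theta_2/4\le2\theta_2$. Taylor's formula and (14) give

$$|Gf(x)-f'(x)g_{0,1}(x)|\le\tfrac12\|f''\|_\infty\,g_{0,2}(x),$$

which proves the bound. A diagonal argument gives a subsequence converging on each $\Pi_j$, and the bound extends the convergence to $C^2[0,1]$.

(ii) The map $I-hG$ is triangular with diagonal entries $1+h\theta_k$, so it is invertible on polynomials. Let $f=(I-hG)g$, and suppose that $g^{(k)}$ has a negative minimum $-v$ at $x$. Applying (14) to $g^{(k)}+v$ gives $G_kg^{(k)}(x)\ge v\theta_k\ge0$, and so $f^{(k)}(x)<0$. Thus $H$ preserves $k$-convexity. As $H1=1$, it extends to a member of $\mathcal S$.

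The identity $Hf-f=hHGf$ extends from polynomials to $C^2[0,1]$. It shows that $Hf\to f$ uniformly as $h\to0$, first for polynomials and then, since $H$ is a contraction, for all continuous $f$. Hence $(Hm-m)/h=HGm\to Gm$.

(iii) By scaling and the compactness in (i), it suffices to show that $Gm\ne0$ when $\theta_2=1$. Suppose that $Gm=0$, and take $h=1$ in (ii). Then $Hm=m$, and $H_2$ is a positive operator with $H_21=1/2$. For every polynomial $f$,

$$\|(H^jf)''\|_\infty\le2^{-j}\|f''\|_\infty,\qquad\|H^jf-m\|_\infty\le\|f-m\|_\infty.$$

Letting $j\to\infty$ shows that the uniform distance from $m$ to $\Pi_1$ is at most $\|f-m\|_\infty$. Since $f$ is arbitrary, $m\in\Pi_1$, a contradiction. □

For a generator $G$, the map $q\mapsto G_k[tq(t)](0)$ is a positive functional on polynomials. It is therefore given by a finite measure on $[0,1]$. Let $d_k$ be the mass of this measure at zero, and define $d_k'$ likewise at the other end point. Thus, with $s$ running through the integers,

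$$d_k=\lim_{s\to\infty}G_k[t(1-t)^s](0),\qquad d_k'=\lim_{s\to\infty}G_k[(1-t)t^s](1).$$

**Lemma 6**

*Let $G$ be a generator, and put $\gamma=2\inf_{k\ge1}\min(d_k,d_k')/k$. Then $G-\gamma A$ is a generator.*

*Proof.* Only (14) needs checking. If $f\ge0$ and $f(0)=0$, then $f=tq$ with $q\ge0$ on $[0,1]$. By (15),

$$G_kf(0)\ge d_kq(0)\ge\tfrac12\gamma kq(0)=\gamma A_kf(0).$$

The point $x=1$ is treated in the same way.

For the interior, (14) provides finite positive measures $N_{k,x}$ on $[-x,1-x]$ such that, for polynomials $q$,

$$G_k[(t-x)^2q(t)](x)=\int q(x+u)\,N_{k,x}(du).\tag{17}$$

We shall prove that, for every $k$,

$$N_{k,x}\{0\}\ge\gamma\varphi(x)\qquad\text{for almost every }x.\tag{18}$$

Write $N(\chi)=\int\chi\,dN$. For a bounded Borel function $\chi$ on $[-1,1]$, put $\tilde\chi(u)=u\int_0^1v^2\chi(uv)\,dv$. Then

$$\int_0^x\{N_{k+1,z}(\chi)-N_{k,z}(\chi)\}\,dz=N_{k,x}(\tilde\chi)-N_{k,0}(\tilde\chi).\tag{19}$$

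Indeed, for $\chi(u)=u^j$ this is the integrated form of

$$g_{k,j+3}'=(j+3)(g_{k+1,j+2}-g_{k,j+2}),$$

which follows from $(G_kf)'=G_{k+1}f'$. For fixed $k$ the total masses $g_{k,2}(x)$ are bounded. So (19), together with measurability of its integrand, extends to all bounded Borel $\chi$ by the monotone class theorem.

Take $\chi=1_{\{0\}}$, for which $\tilde\chi=0$. Then (19) shows that $N_{k,x}\{0\}=a(x)$ almost everywhere, for a function $a$ which does not depend on $k$.

Next we show that the mass away from zero vanishes as $k\to\infty$. Let $\bar N_k=\int_0^1N_{k,x}\,dx$. If $\chi\ge0$, then $\tilde\chi\le0$ on the support of $N_{k,1}$ and $\tilde\chi\ge0$ on that of $N_{k,0}$. Hence (19) with $x=1$ gives

$$\bar N_k(\chi)-\bar N_{k+1}(\chi)\ge N_{k,0}(\tilde\chi)\ge0.$$

So the measures $\bar N_k$ decrease with $k$. The choice $\chi=1$ also gives

$$\sum_kN_{k,0}(u^2)\le\sum_kN_{k,0}(u)\le3\bar N_0(1).$$

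Now sum (19) over $k<p$ with $\chi(u)=u$, to obtain

$$\tfrac14\sum_{k<p}N_{k,x}(u^2)=\tfrac14\sum_{k<p}N_{k,0}(u^2)+\int_0^x\{N_{p,z}(u)-N_{0,z}(u)\}\,dz\le3\bar N_0(1).$$

Integration over $x$ shows that $\sum_k\bar N_k(u^2)<\infty$. For every $\delta>0$,

$$\int_0^1|g_{k,2}-a|=\bar N_k\{u\ne0\}\le\bar N_0\{0<|u|<\delta\}+\delta^{-2}\bar N_k(u^2).$$

Letting $k\to\infty$ and then $\delta\to0$ shows that $g_{k,2}\to a$ in $L^1[0,1]$.

By (13), $\theta_{p+1}-\theta_p\ge d_p+d_p'\ge\gamma p$. Summing (16), whose first two terms are non-negative, therefore gives

$$\frac1p\sum_{k<p}g_{k,2}\ge\frac{\theta_{p+1}-\theta_p-\theta_1}p\,\varphi\ge\left(\gamma-\frac{\theta_1}p\right)\varphi.$$

As $p\to\infty$ this yields $a\ge\gamma\varphi$ almost everywhere, which is (18).

By (17) and (18), for any fixed polynomial $q\ge0$ on $[0,1]$,

$$G_k[(t-x)^2q(t)](x)\ge\gamma\varphi(x)q(x)=\gamma A_k[(t-x)^2q(t)](x)$$

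for almost every $x$. Both sides are polynomials in $x$, so the inequality holds for all $x\in[0,1]$. Every non-negative polynomial vanishing at an interior point $x$ has the form $(t-x)^2q(t)$ with $q\ge0$. This proves (14) for $G-\gamma A$. □

*Proof of theorem 4.* The map $A+c(L-I)$ is a generator with $\theta_2\ge1$, so $D(m)>0$ by lemma 5(iii). The choice $c=0$ gives $D(m)\le\|Am\|$. Integration by parts gives

$$\int_0^1\varphi(1-2x)m'm''=-\tfrac12\int_0^1(1-6\varphi)m'^2.$$

Together with $(1-2x)^2=1-4\varphi$, this proves the identity in (9).

For fixed $\gamma>0$, $c$ and $L$, take $\lambda=n^{2/5}/\gamma$. Theorems 1 and 2 give

$$\limsup_{n\to\infty}n^{4/5}\mathrm{MISE}(T,m)\le\gamma^2\|Am+c(Lm-m)\|^2+\frac{\sigma^2\sqrt\pi}{2\sqrt\gamma}.\tag{20}$$

Taking the infimum and using (11) proves the upper bound in (8), within the family (5).

For the lower bound, take any $S^{(n)}\in\mathcal S_n$ and any subsequence along which $n^{4/5}\mathrm{MISE}(S^{(n)},m)$ has a finite limit. It suffices to show that this limit is at least $C_\sigma D(m)^{2/5}$.

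Put $G^{(n)}=n^{2/5}(S^{(n)}-I)$. Then $\|G^{(n)}m\|$ is bounded. By parts (iii) and (i) of lemma 5, we may assume that $G^{(n)}$ converges to a generator $G$. In particular,

$$n^{4/5}\|S^{(n)}m-m\|^2\to\|Gm\|^2.\tag{21}$$

Let $d_k$, $d_k'$ and $\gamma$ be associated with $G$ as in lemma 6.

Fix $v>0$, put $\xi=vn^{1/5}$, and let $\psi_k$ and $\Lambda$ refer to $S^{(n)}$. For every integer $s\ge0$ we have $e^{-\xi t}\ge(1-\xi t)(1-t)^s$ on $[0,1]$. Since $S_k^{(n)}=I+n^{-2/5}G_k^{(n)}$ is positive, for fixed $k$ and $s$,

$$0\le1-\psi_k\le\xi n^{-2/5}G_k^{(n)}[t(1-t)^s](0)+O(n^{-2/5}).$$

Thus $\psi_k\to1$. Letting $n\to\infty$ and then $s\to\infty$ also gives $\liminf\xi\log\psi_k\ge-v^2d_k$.

For fixed $p\ge1$ we have $\ell_p\to1$, so lemma 4 applies and gives $\liminf\log\Lambda(vn^{1/5})\ge-v^2d_p/p$. The same argument at the other end point gives this bound with $d_p'$. Optimizing over $p$ and the two end points,

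$$\liminf\Lambda(vn^{1/5})^2\ge e^{-\gamma v^2}.$$

Lemma 3 and Fatou's lemma now give

$$\liminf n^{4/5}\mathrm{IV}(S^{(n)})\ge\sigma^2\int_0^\infty e^{-\gamma v^2}\,dv.\tag{22}$$

The left side is finite, so $\gamma>0$ and the right side equals $\sigma^2\sqrt\pi/(2\sqrt\gamma)$.

By lemma 6, $\gamma^{-1}G-A$ is a generator. By lemma 5(ii), its value at $m$ is a uniform limit of functions $c(Lm-m)$ with $c>0$ and $L\in\mathcal S$. Hence $\|Gm\|\ge\gamma D(m)$. By (21), (22) and (11), the limit of $n^{4/5}\mathrm{MISE}(S^{(n)},m)$ is at least

$$\gamma^2D(m)^2+\frac{\sigma^2\sqrt\pi}{2\sqrt\gamma}\ge C_\sigma D(m)^{2/5}.\qquad\square$$

*Proof of theorem 5.* Put $M_i=\mathrm{MISE}(T_i,m)$. In (12) we have $b\le3/\lambda$ whenever $\lambda\le n$, so $\|T_im-m\|_\infty\le K(1+c_i)\gamma_in^{-2/5}$. With theorem 2, this gives $M_i\le Kn^{-4/5}(\log n)^4$ for all $i\le\log n$.

Expanding the square in $PF$ gives

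$$PF(i)=\|T_iy-m\|^2+\|\bar y-m\|^2-2\zeta_i,\qquad\zeta_i=\langle T_iy-m,\bar y-m\rangle-\hat\sigma^2\tau_i.$$

It follows that

$$E\|\tilde m-m\|^2\le\min_{i\le\log n}M_i+4\sum_{i\le\log n}E|\zeta_i|.\tag{23}$$

Fix $i$ and put $a_{jk}=\int_{I_k}w_{ij}$. Then

$$\zeta_i=\langle T_iy-m,E\bar y-m\rangle+\sum_k\epsilon_k\int_{I_k}(T_im-m)+\Big(\sum_{j,k}a_{jk}\epsilon_j\epsilon_k-\sigma^2\tau_i\Big)+(\sigma^2-\hat\sigma^2)\tau_i.$$

Each of the four terms has second moment at most $KM_i/n$. For the first, use $\|E\bar y-m\|_\infty\le K/n$. For the second, use the Cauchy–Schwarz inequality on each $I_k$. The third is a centred quadratic form, whose variance is at most $K\sum_{j,k}a_{jk}^2$ by the fourth-moment condition, and

$$\sum_{j,k}a_{jk}^2\le\frac{M_i}{(n+1)\sigma^2}.$$

For the fourth, $\tau_i^2\le(n+1)\sum_ja_{jj}^2\le M_i/\sigma^2$. Also $E(\hat\sigma^2-\sigma^2)^2\le K/n$, since $\hat\sigma^2$ is an average of 1-dependent variables with bounded variances and has bias $O(n^{-2})$.

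The sum in (23) is therefore $O\{n^{-9/10}(\log n)^3\}=o(n^{-4/5})$. The first assertion follows by applying (20) to each fixed $i$.

Finally, the map $L\mapsto(L[t^k])_{k\ge0}$ embeds $\mathcal S$ in a countable product of finite-dimensional spaces. So $\mathcal S$ has a countable subset which is dense for convergence on polynomials. As the operators are contractions, this subset is also dense for uniform convergence at each continuous function.

List all triples with $\gamma>0$ and $c\ge0$ rational and $L$ in this subset. Insert copies of $(1,0,I)$ where needed, so that $1/i\le\gamma_i\le i$ and $c_i\le i$. By (7) and (11), the infimum over this list is $C_\sigma D(m)^{2/5}$. □

## References

Adell, J. A., Badía, F. G. & de la Cal, J. (1993). Beta-type operators preserve shape properties. *Stochastic Process. Appl.* **48**, 1–8.

Aldaz, J. M. & Render, H. (2010). Optimality of generalized Bernstein operators. arXiv:1003.1038.

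Attalienti, A. & Raşa, I. (2007). Total positivity: an application to positive linear operators and to their limiting semigroups. *Rev. Anal. Numér. Théor. Approx.* **36**, 51–66.

Berens, H. & DeVore, R. (1980). A characterization of Bernstein polynomials. In *Approximation theory III* (ed. E. W. Cheney), 213–219. Academic Press, New York.

Bertin, K., Genest, C., Klutchnikoff, N. & Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. *J. Multivariate Anal.* **195**, 105158.

Bertin, K. & Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. *J. Statist. Plann. Inference* **141**, 2287–2297.

Brown, B. M. & Chen, S. X. (1999). Beta–Bernstein smoothing for regression curves with compact support. *Scand. J. Statist.* **26**, 47–59.

Chen, S. X. (2000). Beta kernel smoothers for regression curves. *Statist. Sinica* **10**, 73–91.

Chen, S. X. (2002). Local linear smoothers using asymmetric kernels. *Ann. Inst. Statist. Math.* **54**, 312–323.

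Cuchiero, C., Larsson, M. & Svaluto-Ferro, S. (2018). Polynomial jump-diffusions on the unit simplex. *Ann. Appl. Probab.* **28**, 2451–2500.

Daayeb, H., Genest, C., Khardani, S., Klutchnikoff, N. & Ouimet, F. (2025). On the Dirichlet-kernel Gasser–Müller estimator and its competitors for fixed design regression on the simplex. arXiv:2502.08461.

Hoffmann, T. & Jones, N. S. (2015). Unified treatment of the asymptotics of asymmetric kernel density estimators. arXiv:1512.03188.

Igarashi, G. & Kakizawa, Y. (2014). Re-formulation of the inverse Gaussian, reciprocal inverse Gaussian, and Birnbaum–Saunders kernel estimators. *Statist. Probab. Lett.* **84**, 235–246.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215–1230.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639–650.

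Szegő, G. (1975). *Orthogonal polynomials*, 4th edn. American Mathematical Society, Providence, RI.
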